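\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\Adv}{\hat{A}}
\DeclareMathOperator{\artanh}{artanh}

\title{Convergence of Composite-Reward GRPO:\\ A Short Proof, the Exact Worst Case, and the Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Relative Policy Optimization (GRPO) is often run on a sum of several verifiable rewards. The main theorem of \citet{adams} bounds its average squared gradient over $T$ steps by $(2L\Delta+Lv+2\beta R_{\max}^2)/\sqrt T$, where $L$ is the smoothness constant, $\Delta$ the initial gap, $v$ the gradient variance, $\beta$ the KL coefficient and $R_{\max}$ the reward bound. We ask how little is needed to prove this, and when it is true. First, one inequality, integrated once, gives the bound $(2L\Delta+v)/\sqrt T$ (\textbf{Theorem~1}). This proof condenses the classical analysis of stochastic gradient descent. Second, the same inequality shows that a quadratic is the exact worst case and improves $v$ to $v/2$, which proves the stated bound for every $T$ and every $L\ge1/2$ (\textbf{Theorem~2}). Third, this range is the largest possible: for every $L<1/2$, a GRPO instance with four responses meets all the assumptions and violates the stated bound (\textbf{Theorem~3}).
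\end{abstract}

\section{Introduction}

Reinforcement fine-tuning of language and vision-language models often scores a response by several automatic checks, such as whether it is well formed and whether its answer is right. GRPO \citep{shao} compares the total scores within a sampled group and moves the policy toward the better responses.

\citet{adams} analyze this procedure for agents that call tools. Their main result, Theorem~1, gives an $O(1/\sqrt T)$ stationarity rate that is explicit in the number $K$ of reward components and the group size $G$. Its proof combines the descent lemma, a covariance calculation for the rewards, an estimate of the KL gradient, and a summation. In the last line, the variance parameter is replaced by $L$ times its earlier definition, and this extra factor appears in the statement.

Three questions follow. \textbf{(Q1)} How short can a complete proof be? \textbf{(Q2)} What is the best bound that smoothness and bounded variance allow? \textbf{(Q3)} Does the statement survive the extra factor $L$? We answer them as follows.

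\begin{itemize}
\item We give a \textbf{proof in two displayed lines} from the assumptions, with no auxiliary lemma (Theorem~\ref{thm:short}). It yields the statement without the extra factor for all $L$, and the statement as printed for $L\ge1$.
\item We identify the \textbf{exact worst case} (Theorem~\ref{thm:sharp}). One induction then gives the printed statement for all $L\ge1/2$, with no need for its KL term.
\item We construct a \textbf{counterexample for every $L<1/2$} within GRPO itself (Theorem~\ref{thm:counter}). The printed statement therefore cannot be proved without a restriction, and we prove it for every $L$ at which it is valid.
\end{itemize}

\section{Related Work}

\paragraph{Nonconvex Stochastic Gradient Methods.}
The closest earlier work is \citet{gl}. The inequality in our Theorem~\ref{thm:short} is the constant-step case of their Theorem~2.1(a), and the idea of charging squared gradients to the total change in the objective is classical. The simplest earlier proof we know is the version of their argument that works with the first two moments of the estimator, as in \citet[Section~4]{bcn}. Integration along a segment is the usual way to prove the descent lemma \citep{nesterov}. In Theorem~\ref{thm:short} we claim only the shorter arrangement. The Ghadimi--Lan bound implies the printed statement for all parameter values only when $L\ge1$; Theorem~\ref{thm:sharp} supplies the rest of the valid range.

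\paragraph{Worst-Case Analysis.}
\citet{ds} show that the order of the Ghadimi--Lan rate cannot be improved for stochastic gradient descent, even on convex quadratics. Exact rates for deterministic gradient descent are given by \citet{akz} and \citet{rgp}. From the deterministic literature we borrow the device of appending one exact gradient step to the trajectory. We apply it at every time, and have not seen the resulting stochastic formula elsewhere.

\paragraph{Theory of GRPO.}
\citet{pang} prove stationarity bounds that account for clipping and importance weights. \citet{zhou} study the GRPO gradient as a U-statistic. Those papers derive properties of the estimator, whereas the theorem considered here assumes them.

\section{Theoretical Framework}

\subsection{Preliminaries and Notation}

A policy $\pi_\theta$, $\theta\in\R^d$, assigns probabilities to responses $o$ given a prompt $x$. The reward is $R=\sum_{k=1}^Kw_kR_k$, with $w_k>0$ and $R_{\max}=\sum_kw_k$. For a group of $G$ independent responses whose rewards have mean $\bar R$ and standard deviation $\hat\sigma$, put
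\[
\Adv_i=\frac{R(x,o^{(i)})-\bar R}{\hat\sigma+\epsilon},\qquad
r_i=\frac{\pi_\theta(o^{(i)}\mid x)}{\pi_{\theta_{\mathrm{old}}}(o^{(i)}\mid x)},
\]
where $\epsilon>0$. With clipping parameter $\epsilon_c>0$ and KL coefficient $\beta>0$, the objective is
\begin{equation}\label{eq:obj}
J(\theta)=\E\Big[\frac1G\sum_{i=1}^G\min\big(r_i\Adv_i,\ \mathrm{clip}(r_i,1-\epsilon_c,1+\epsilon_c)\Adv_i\big)\Big]-\beta\KL(\pi_\theta\|\piref).
\end{equation}
Like \citet{adams}, we treat $J$ as one fixed function with a maximizer $\theta^*$. Our upper bounds do not use its form. Our counterexample has the same $J$ for every choice of $\theta_{\mathrm{old}}$, whether the group is drawn from $\pi_\theta$ or from $\pi_{\theta_{\mathrm{old}}}$.

From a fixed $\theta_0$, the algorithm uses gradient estimates $g_t$ to take the steps
\[
\theta_{t+1}=\theta_t+\eta g_t,\qquad \eta=h/L,\qquad h=1/\sqrt T.
\]
With $L$, $\sigma_{\mathrm{base}}$ and $\sigma_{\mathrm{comp}}$ the constants of Section~\ref{sec:asm}, we write
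\[
\Delta=J(\theta^*)-J(\theta_0),\qquad
v=\frac{\sigma_{\mathrm{base}}^2+K\sigma_{\mathrm{comp}}^2}{G},\qquad
S_n=\sum_{t=0}^{n-1}\E\|\nabla J(\theta_t)\|^2,\qquad
M_T=\frac{S_T}{T}.
\]

\subsection{The Statement to Be Proved}

Theorem~1 of \citet{adams} asserts that the four assumptions below imply
\begin{equation}\label{eq:printed}
M_T\le\frac{2L\Delta+Lv+2\beta R_{\max}^2}{\sqrt T}.
\end{equation}
We call this the \emph{printed bound}. The last display of their proof, read with the definition of $\sigma^2$ in its Step~2, has $v$ in place of $Lv$. We call that version the \emph{corrected bound}.

\section{Main Results}

The two upper bounds are proved in full in this section. The counterexample is verified in Appendix~\ref{app:counter}.

\subsection{Assumptions}\label{sec:asm}

These are the hypotheses of \citet{adams}. Our upper bounds use only the first two.

\begin{assumption}[Smoothness]\label{a:smooth}
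The gradient $\nabla J$ is $L$-Lipschitz on $\R^d$, where $L>0$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a:var}
Conditionally on the history up to $\theta_t$, the estimate $g_t$ has mean $\nabla J(\theta_t)$, and $\|g_t-\nabla J(\theta_t)\|^2$ has mean at most $v$.
\end{assumption}

\begin{assumption}[Bounded Tool-Call Depth]\label{a:depth}
Tool calls are nested at most $D_{\max}$ deep, for a constant $D_{\max}$.
\end{assumption}

\begin{assumption}[Bounded Rewards]\label{a:reward}
Every $R_k$ takes values in $[0,1]$.
\end{assumption}

Assumption~\ref{a:var} enters through the two moments
\begin{equation}\label{eq:moments}
\E\langle\nabla J(\theta_t),g_t\rangle=\E\|\nabla J(\theta_t)\|^2,\qquad
\E\|g_t\|^2\le\E\|\nabla J(\theta_t)\|^2+v.
\end{equation}
Since $\nabla J$ grows at most linearly, induction shows that every $\theta_t$ and $g_t$ is square integrable. Hence the expectations below are finite and Fubini's theorem applies.

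\subsection{Convergence of GRPO under Composite Rewards}

The proof slides all the iterates toward their successors at the same time.

\begin{theorem}[Convergence]\label{thm:short}
Under Assumptions~\ref{a:smooth}--\ref{a:var}, for every $T\ge1$,
\[
M_T\le\frac{2L\Delta+v}{2\sqrt T-1}\le\frac{2L\Delta+v}{\sqrt T}.
\]
In particular, the corrected bound holds for all $L$, and the printed bound holds for $L\ge1$.
\end{theorem}

\begin{proof}
For $s\ge0$, the vector $\nabla J(\theta_t+sg_t)$ lies within $Ls\|g_t\|$ of $\nabla J(\theta_t)$. So by \eqref{eq:moments}, for $0\le n\le T$,
\[
\frac{d}{ds}\,\E\sum_{t<n}J(\theta_t+sg_t)=\E\sum_{t<n}\langle\nabla J(\theta_t+sg_t),g_t\rangle\ \ge\ S_n-Ls\,(S_n+nv).
\]
Integrate from $s=0$ to $s=\eta$, where each $\theta_t$ has become $\theta_{t+1}$, and multiply by $2L$:
\begin{equation}\label{eq:key}
2L\,\E\big[J(\theta_n)-J(\theta_0)\big]\ \ge\ 2hS_n-h^2(S_n+nv).
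\end{equation}
For $n=T$, the left side is at most $2L\Delta$ and the right side equals $(2\sqrt T-1)M_T-v$.
\end{proof}

\begin{remark}[What Has Been Removed]\label{rem:simple}
The covariance calculation of \citet{adams} is unnecessary because Assumption~\ref{a:var} already bounds the variance. Their KL estimate is unnecessary because the penalty is part of $J$. The textbook argument proves the descent lemma, turns it into a conditional one-step inequality, absorbs the second-order term using a step-size condition, and sums. Here those stages merge into one integration of one scalar function. The ingredients are the same, so the gain over the textbook argument is in length and not in ideas.
\end{remark}

\subsection{The Exact Worst Case}

The proof above discards the gap $J(\theta^*)-J(\theta_n)$. Keeping it gives the best possible bound.

\begin{theorem}[Exact Worst Case]\label{thm:sharp}
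Let $q=(1-h)^2$, with the convention $0^0=1$. Under Assumptions~\ref{a:smooth}--\ref{a:var}, for every $T\ge1$,
\begin{equation}\label{eq:sharp}
M_T\ \le\ \frac1T\sum_{n=0}^{T-1}q^{\,T-1-n}\big(2L\Delta+nh^2v\big)\ \le\ \frac{2L\Delta+v/2}{\sqrt T}.
\end{equation}
In particular, the printed bound \eqref{eq:printed} holds whenever $L\ge1/2$. The first inequality in \eqref{eq:sharp} is an equality for $J(\theta)=-L\theta^2/2$ on $\R$ with independent, centered, additive gradient noise of variance $v$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Recursion).}
Theorem~\ref{thm:short} with $T=1$, exact gradients and an arbitrary starting point $\theta$ says that $2L(J(\theta^*)-J(\theta))\ge\|\nabla J(\theta)\|^2$. Take expectations at $\theta=\theta_n$, where the right side becomes $S_{n+1}-S_n$, and add \eqref{eq:key}:
\begin{equation}\label{eq:rec}
S_{n+1}\le qS_n+2L\Delta+nh^2v\qquad(0\le n<T).
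\end{equation}
Let $U_n$ solve \eqref{eq:rec} with equality and $U_0=0$. As $q\ge0$, we have $S_n\le U_n$. The middle term of \eqref{eq:sharp} is $U_T/T$.

\textbf{Step 2 (Induction).}
We claim that $U_n\le2L\Delta/h+nhv/2$ for $n\le T$. This holds at $n=0$. If it holds at some $n<T$, then
\[
U_{n+1}\le(1-h+h^2)\frac{2L\Delta}{h}+(n+nh^2)\frac{hv}2\le\frac{2L\Delta}{h}+(n+1)\frac{hv}2,
\]
because $h\le1$ and $nh^2\le1$. The case $n=T$ is the second inequality in \eqref{eq:sharp}.

\textbf{Step 3 (Equality).}
For the quadratic, $a_t=\E J'(\theta_t)^2$ satisfies $a_0=2L\Delta$ and $a_{t+1}=qa_t+h^2v$. Summing over $t<n$ gives \eqref{eq:rec} with equality.
\end{proof}

\begin{corollary}[Sample Complexity]
For $\delta>0$, we have $M_T\le\delta^2$ as soon as
\[
T\ge\frac1{\delta^4}\Big(2L\Delta+\frac{\sigma_{\mathrm{base}}^2+K\sigma_{\mathrm{comp}}^2}{2G}\Big)^2.
\]
Such a run draws $TG$ responses.
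\end{corollary}

\subsection{Failure of the Printed Bound for $L<1/2$}

A quadratic with artificial noise does not refute a claim about GRPO. We therefore attain the constant $1/2$ with the objective \eqref{eq:obj} and the usual on-policy estimator, to which the exact gradient of the KL term is added:
\begin{equation}\label{eq:est}
g(\theta)=\frac1G\sum_{i=1}^G\Adv_i\,\nabla\log\pi_\theta(o^{(i)}\mid x)-\beta\nabla\KL(\pi_\theta\|\piref),\qquad o^{(i)}\sim\pi_\theta(\cdot\mid x).
\end{equation}

\begin{theorem}[Counterexample]\label{thm:counter}
Fix $L,\beta,\epsilon,\epsilon_c>0$, integers $K,G\ge2$, and positive weights $w_k$. There is an instance with one prompt, four responses and $d=1$ for which \eqref{eq:obj} and \eqref{eq:est} satisfy Assumptions~\ref{a:smooth}--\ref{a:reward}, and
\[
\Delta=0,\qquad v=\frac{\kappa L}{\beta G},\qquad \lim_{T\to\infty}\sqrt T\,M_T=\frac v2.
\]
Here $\kappa>0$ depends only on $G$, $R_{\max}$ and $\epsilon$. Consequently, the printed bound fails for all large $T$ if
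\begin{equation}\label{eq:fail}
L<\frac12\qquad\text{and}\qquad\beta^2<\frac{\kappa L(1-2L)}{4GR_{\max}^2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
A response has two tokens. The first is a fair coin and determines the reward, and $\theta$ controls only the second. The advantages then supply pure noise, while the KL penalty pulls $\theta$ toward $0$ with curvature $L$. The iterates stay near $0$ with high probability, and there they behave as in the quadratic case of Theorem~\ref{thm:sharp}. Appendix~\ref{app:counter} has the details.
\end{proof}

\section{Numerical Illustration}

The numbers in this section come from the formulas above; no models were trained.

\paragraph{Effect of the Horizon $T$.}
Table~\ref{tab:const} compares the bounds when $\Delta=0$. The constant $1/2$ is close to exact even for short runs.

\begin{table}[ht]
\centering
\caption{Upper bounds on $\sqrt T\,M_T/v$ when $\Delta=0$, to three decimals.}\label{tab:const}
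\begin{tabular}{lcccc}
\toprule
 & $T=1$ & $T=4$ & $T=100$ & $T\to\infty$\\
\midrule
Theorem~\ref{thm:short} (Ghadimi--Lan) & 1.000 & 0.667 & 0.526 & 0.500\\
Theorem~\ref{thm:sharp}, closed form & 0.500 & 0.500 & 0.500 & 0.500\\
Theorem~\ref{thm:sharp}, exact worst case & 0.000 & 0.445 & 0.499 & 0.500\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Effect of the KL Coefficient $\beta$.}
In Theorem~\ref{thm:counter}, take $L=1/4$, $G=2$, $R_{\max}=1$ and $\epsilon\le0.01$. The two rewards in a group differ with probability $1/2$. In that case $\hat\sigma$ is $1/2$, or $1/\sqrt2$ with Bessel's correction, so $|\Adv_1|\ge2/3$. Thus $\kappa=\E\Adv_1^2\ge2/9$, and \eqref{eq:fail} holds whenever $\beta^2<1/288$. This includes the whole range $0.01\le\beta\le0.05$ recommended by \citet{adams}.

\section{Discussion}

\paragraph{Practical Guidelines.}
Bound \eqref{eq:sharp} can replace \eqref{eq:printed} for every $L$. It has no separate KL term, so $\beta$ matters only through $L$, $\Delta$ and $v$. It also respects a change of units: replacing $J(\theta)$ by $J(c\theta)$ multiplies each of $M_T$, $L$ and $v$ by $c^2$, whereas the term $Lv$ in \eqref{eq:printed} is multiplied by $c^4$.

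\paragraph{Limitations.}
The classical proof is already short, and our simplification of it is modest (Remark~\ref{rem:simple}). Smoothness, unbiasedness and the dependence of $v$ on $K$ and $G$ remain hypotheses, as in the original theorem. The counterexample tests what these hypotheses imply and is not meant to model practical training. We do not address the reward decomposition or generalization theorems of \citet{adams}.

\section{Conclusion}

The convergence rate of composite-reward GRPO follows from one integration of the Lipschitz condition. Keeping the final optimality gap in that calculation gives the exact worst case and the bound $(2L\Delta+v/2)/\sqrt T$. The bound printed by \citet{adams} holds for all instances with smoothness constant $L$ if and only if $L\ge1/2$.

\begin{thebibliography}{99}

\bibitem[Abbaszadehpeivasti et~al.(2022)]{akz}
H.~Abbaszadehpeivasti, E.~de~Klerk, and M.~Zamani.
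The exact worst-case convergence rate of the gradient method with fixed step lengths for $L$-smooth functions.
\emph{Optimization Letters}, 16, 2022.

\bibitem[Adams et~al.(2026)]{adams}
C.~Adams, R.~Oliveira, G.~Almeida, and S.~Torres.
Rethinking reinforcement fine-tuning in LVLM: Convergence, reward decomposition, and generalization.
arXiv:2604.19857, 2026.

\bibitem[Bottou et~al.(2018)]{bcn}
L.~Bottou, F.~E. Curtis, and J.~Nocedal.
Optimization methods for large-scale machine learning.
\emph{SIAM Review}, 60(2):223--311, 2018.

\bibitem[Drori and Shamir(2019)]{ds}
Y.~Drori and O.~Shamir.
The complexity of finding stationary points with stochastic gradient descent.
arXiv:1910.01845, 2019.

\bibitem[Ghadimi and Lan(2013)]{gl}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013. arXiv:1309.5549.

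\bibitem[Kushner and Yin(2003)]{ky}
H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}.
Springer, second edition, 2003.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem[Pang et~al.(2025)]{pang}
L.~Pang, J.~Luo, and R.~Jin.
TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback.
arXiv:2508.02833, 2025.

\bibitem[Rotaru et~al.(2024)]{rgp}
T.~Rotaru, F.~Glineur, and P.~Patrinos.
Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions.
arXiv:2406.17506, 2024.

\bibitem[Shao et~al.(2024)]{shao}
Z.~Shao et~al.
DeepSeekMath: Pushing the limits of mathematical reasoning in open language models.
arXiv:2402.03300, 2024.

\bibitem[Zhou et~al.(2026)]{zhou}
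H.~Zhou, K.~Ye, E.~Xu, J.~Zhu, Y.~Yang, S.~Gong, and C.~Shi.
Demystifying group relative policy optimization: Its policy gradient is a U-statistic.
arXiv:2603.01162, 2026.

\end{thebibliography}

\appendix

\section{Complete Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Steps 1--3 build the instance and check the assumptions. Steps 4--5 use stopped Lyapunov functions, a standard technique in stochastic approximation \citep{ky}.

\begin{proof}
\textbf{Step 1: The Instance.}
Choose $\rho\in(0,1/2]$ with $(1+\rho)/(1-\rho)<1+\epsilon_c$, and define $c>0$ by $\beta\rho^2c^2=L$. The responses are the pairs $(y,z)\in\{0,1\}\times\{-1,1\}$. Set
\[
\pi_\theta(y,z)=\frac{1+zm}{4},\qquad m=\rho u,\qquad u=\tanh(c\theta),\qquad \piref=\pi_0,\qquad\theta_0=0,
\]
and let $R_k(y,z)=y$ for all $k$. No tool is called, so Assumptions~\ref{a:depth} and~\ref{a:reward} hold.

Under every policy in this family, $y$ is a fair coin independent of $z$. The advantages depend only on $y_1,\dots,y_G$. They are exchangeable and sum to zero, so $\E\Adv_i=0$. Put $\kappa=\E\Adv_1^2$, which is positive since $G\ge2$.

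For all $\theta$ and $\theta_{\mathrm{old}}$, the ratio $r_i$ depends only on $z_i$. It lies between $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$, so it is never clipped. By independence $\E[r_i\Adv_i]=0$, and therefore
\[
J(\theta)=-\beta\KL(\pi_\theta\|\pi_0)=-\frac\beta2\big[(1+m)\log(1+m)+(1-m)\log(1-m)\big].
\]
Its unique maximizer is $0$, so $\Delta=0$.

\textbf{Step 2: Smoothness.}
We have $J'=-\beta m'\artanh m$ with $m'=\rho c(1-u^2)$. Hence
\[
-\frac{J''}{\beta}=I-2\rho c^2u(1-u^2)\artanh(\rho u),\qquad
I:=\frac{m'^2}{1-m^2}=\rho^2c^2\frac{(1-u^2)^2}{1-\rho^2u^2}.
\]
Clearly $0\le I\le\rho^2c^2$. Since $|\artanh a|\le2|a|$ for $|a|\le1/2$, the subtracted term lies between $0$ and $4\rho^2c^2u^2(1-u^2)\le\rho^2c^2$. Thus $|J''|\le L$, which is Assumption~\ref{a:smooth}. Also $J'(0)=0$ and $J''(0)=-L$.

\textbf{Step 3: The Estimator.}
Here \eqref{eq:est} reads
\[
g(\theta)=J'(\theta)+\frac1G\sum_{i=1}^G\Adv_i\,\frac{z_im'}{1+z_im}.
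\]
The scores $z_im'/(1+z_im)$ are independent of each other and of the advantages. Each has mean $0$ and variance $I$. So $g$ is unbiased, and
\[
\Var\,g(\theta)=\frac{\kappa I(\theta)}G\le\frac{\kappa L}{\beta G}=v,
\]
with equality at $\theta=0$. With a fresh group at each step, Assumption~\ref{a:var} holds for any constants satisfying $\sigma_{\mathrm{base}}^2+K\sigma_{\mathrm{comp}}^2=\kappa L/\beta$. The advantages, the scores and $J'$ are bounded, so $|g|\le B$ for a constant $B$ independent of $\theta$ and $T$.

\textbf{Step 4: The Iterates Stay Near Zero.}
Fix $\lambda\in(0,1)$. By Steps 2--3 and continuity, there is $b>0$ such that
\begin{equation}\label{eq:local}
-\theta J'(\theta)\ge\lambda L\theta^2\quad\text{and}\quad\E g(\theta)^2\ge\lambda v\qquad\text{whenever }|\theta|\le b.
\end{equation}
Let $N$ be the smaller of $T$ and the first time $t$ at which $|\theta_t|>b$. For real $\theta$ and $a$, the inequality $4\theta a^3\le2\theta^2a^2+2a^4$ gives
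\[
(\theta+a)^4\le\theta^4+4\theta^3a+8\theta^2a^2+3a^4.
\]
Hence, for fixed $|\theta|\le b$,
\[
\E(\theta+\eta g(\theta))^4-\theta^4
\le-4\eta\lambda L\theta^4+8\eta^2B^2\theta^2+3\eta^4B^4
\le\frac{4B^4\eta^3}{\lambda L}+3B^4\eta^4,
\]
where the last step maximizes a quadratic in $\theta^2$. The event $\{t<N\}$ is determined by the history up to $\theta_t$, and on it $|\theta_t|\le b$. Summing over $t<N$ therefore gives $\E\theta_N^4=O(T\eta^3)=O(T^{-1/2})$. As $T\to\infty$, it follows that
\[
\E\theta_N^2\to0,\qquad \Pr(N<T)\le b^{-4}\,\E\theta_N^4\to0,\qquad \E N/T\to1.
\]

\textbf{Step 5: The Lower Bound.}
For $|\theta|\le b$, \eqref{eq:local} gives $|\theta|\le|J'(\theta)|/(\lambda L)$, and so $\theta J'(\theta)\ge-J'(\theta)^2/(\lambda L)$. Therefore
\[
\E\theta_N^2=\E\sum_{t<N}\big(2\eta\,\theta_tJ'(\theta_t)+\eta^2g_t^2\big)\ \ge\ -\frac{2\eta}{\lambda L}S_T+\eta^2\lambda v\,\E N.
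\]
Multiply by $L^2$ and use $L\eta=1/\sqrt T$:
\[
\frac2\lambda\sqrt T\,M_T\ \ge\ \lambda v\,\frac{\E N}{T}-L^2\,\E\theta_N^2.
\]
By Step 4, $\liminf_T\sqrt T\,M_T\ge\lambda^2v/2$. Let $\lambda\to1$. Theorem~\ref{thm:sharp} gives the matching upper bound, so $\sqrt T\,M_T\to v/2$.

The printed bound would require $\sqrt T\,M_T\le Lv+2\beta R_{\max}^2$. Condition \eqref{eq:fail} says exactly that this right side is less than $v/2$.
\end{proof}

\end{document}
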